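# On finite convergence of the Monotone Structural Evolution without nondegeneracy: shadow generations in piecewise analytic control-affine problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Monotone Structural Evolution (MSE) often finds the exact arc structure of an optimal control in finitely many iterations. We study this property for control-affine problems with a free end point, a polytope of controls, bounded trajectories and piecewise analytic data, the dynamics and cost being of class $C^{1,1}$. The MSE is supplemented with *shadow generations*, which refit the current trajectory with few arcs and optimize the fit locally. If the stock contains the vertex controls and represents every solution of the maximum principle by finitely many arcs, the resulting algorithm stops at such a solution. When its gradient minimizations are truncated, the structure still becomes constant. No second order condition, regularity of switchings or restriction on the order of singular arcs is needed. A planar polynomial example shows that local descent with boundedly many spikes per iteration can fail under every insertion rule. Finally, the existence of an optimal control with a finite structure is shown to be undecidable for polynomial problems.

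**Keywords:** optimal control, monotone structural evolution, finite convergence, singular arcs, subanalytic functions

## 1. Introduction

The MSE builds controls from arcs of *control procedures* kept in a finite *stock*. It alternates gradient optimization of switching times and parameters with changes of the arc sequence, chiefly insertions of zero-length arcs called spikes. Korytowski and Szymkat (2016), cited below as KS, proved that the method approaches stationarity asymptotically. In their Section 7 they report a stronger empirical property: when all solutions of the maximum principle have finite structures, the method usually reaches one of them exactly. They leave this unexplained. Their finiteness results require either global minimization in every iteration or very special dynamics.

Our goal is to obtain finite convergence from finiteness of the structures, using only local minimization and no nondegeneracy. Spikes do not suffice for this (Theorem 2), but one further kind of generation does (Theorem 1). The admissible data include splines, exterior penalties, saturated singular feedbacks and procedures with parameters. The theorem also has a version without the idealization that every minimization is carried to exact stationarity. Like the original MSE, the algorithm returns an extremal, which need not be optimal in a nonconvex problem.

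Convergence theorems for mode insertion (Axelsson et al., 2008, Caldwell and Murphey, 2016) are asymptotic. The methods of Aghaee and Hager (2021) and Pager and Rao (2022) estimate the structure from a discretized solution. Aronna et al. (2013) prove local convergence of shooting for a given structure under second order conditions. The method of Abbasi-Esfeden et al. (2025) is finite because it deletes arcs from a sequence assumed to contain the optimal one. The nearest published analogue of Theorem 1 known to us is the finite termination of the sliding Frank–Wolfe algorithm (Denoyelle et al., 2020), which concerns a convex problem over measures and assumes nondegeneracy.

Section 2 collects the elements of the method, and Section 3 introduces the shadows and the algorithm. The main theorem is proved in Section 4. It rests on a uniform bound for the number of analytic pieces of a trajectory, proved in Section 5. The counterexample follows in Section 6. Results on the number of iterations and arcs end the paper.

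Consider the system

$$\dot x=f(x,u)=f^0(x)+f^1(x)u,\quad t\in[0,T],\quad x(0)=x^0\in R^n. \tag{1}$$

The cost $Q(u)=q(x(T))$ is minimized over measurable controls with values in a compact convex polytope $U\subset R^m$. The functions $f^0,f^1,q$ have locally Lipschitz derivatives. All trajectories $x_u$ exist on $[0,T]$ and lie in a closed ball $B$. With $\partial$ denoting the transposed Jacobian, let $\psi_u$ solve

$$\dot\psi=-\partial_xf(x_u,u)\,\psi,\quad \psi(T)=-\partial q(x_u(T)),$$

and put

$$\Delta(u)=\int_0^T\max_{v\in U}\ \psi_u(t)^\top f^1(x_u(t))\,(v-u(t))\,dt\ \ge 0.$$

The control $u$ satisfies the maximum principle, or is an *extremal*, if and only if $\Delta(u)=0$.

We use the following standard facts. The set of controls is weakly sequentially compact in $L^2$. Weak convergence of controls implies uniform convergence of $x_u$ and $\psi_u$, and hence convergence of $Q$ and $\Delta$. Every control is a weak limit of step functions with values at the vertices of $U$, obtained by matching its averages on finer and finer grids.

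## 2. Elements of the method

We keep the terminology of KS. A *procedure* is a function $P(t,x,\pi)$ with values in $U$. Its parameter $\pi$, which may be absent, is restricted to a compact box $\Pi(P)$. The *stock* $\Xi$ is a finite set of procedures.

A *decision* $\xi=(S,\tau,\pi)$ of length $N(\xi)=N$ consists of a *structure* $S\in\Xi^N$, nodes $0=\tau_0\le\dots\le\tau_N=T$ and parameters $\pi_i\in\Pi(S_i)$. It *induces* a trajectory $x_\xi$ of (1) and the control

$$u_\xi(t)=S_i(t,x_\xi(t),\pi_i),\quad t\in[\tau_{i-1},\tau_i[.$$

Its cost is $\Sigma(\xi)=Q(u_\xi)$. The decisions with structure $S$ form a compact convex polytope $\Omega_S$ in the space of the variables $(\tau_1,\dots,\tau_{N-1},\pi)$. We write $f_P(t,x,\pi)=f(x,P(t,x,\pi))$.

In this paper, a map is called *piecewise analytic* if near every point it is a finite composition of real analytic maps and absolute values. Such maps are locally Lipschitz. The class is closed under maxima and minima, so it admits saturations and continuous splines of one variable.

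**Assumption 1.** *The functions $f^0,f^1,q$ and all procedures are piecewise analytic. The stock contains the constant procedures equal to the vertices of $U$.*

This assumption is valid throughout. The word *definable* will mean globally subanalytic. We need three known properties (see van den Dries and Miller, 1996, for the first two and Bolte et al., 2007, for the third).

- **(D1)** Semialgebraic sets are definable, and so are restrictions of analytic maps to compact boxes inside their domains. Any set described by a first order formula in terms of definable sets is definable.
- **(D2)** If $\omega:[0,1]\to[0,\infty[$ is bounded and definable, and $\omega(\delta)\to\omega(0)=0$ as $\delta\to0$, then $\omega(\delta)\le c\delta^\beta$ for some $c,\beta>0$.
- **(D3)** A locally Lipschitz definable function on a Euclidean space takes finitely many values at the points where its Clarke subdifferential contains zero.

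**Lemma 1.** *For every structure $S$, the cost $\Sigma$ is Lipschitz and definable on $\Omega_S$.*

The difficulty is that a saturation could, a priori, be entered and left arbitrarily many times. The proof is given in Section 5.

Let $\Sigma_S$ be the composition of $\Sigma$ with the Euclidean projection onto $\Omega_S$. For $\delta\ge0$, let $G_\delta(\xi)$ be the convex hull of the Clarke subdifferentials of $\Sigma_S$ at the points within distance $\delta$ of $\xi$ (Goldstein, 1977). A decision $\xi\in\Omega_S$ is *$\delta$-critical* if $G_\delta(\xi)$ contains a vector of norm at most $\delta$. Local minimizers in $\Omega_S$ are $0$-critical, and so are interior points where the gradient vanishes.

A *$\delta$-descent from $\xi$* is any computation returning a $\delta$-critical decision whose cost is at most $\Sigma(\xi)$ and whose structure is a subsequence of that of $\xi$. This allows the usual reductions, that is, removal of empty arcs and merging of equal neighbors.

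For $\delta>0$, finitely many of Goldstein's gradient steps suffice. Indeed, if the shortest vector $g\in G_\delta(\xi)$ has norm above $\delta$, then projecting $\xi-\delta g/|g|$ onto $\Omega_S$ lowers the cost by at least $\delta^2$.

**Lemma 2.** *For every $N$ there are a finite set $C_N\subset R$ and constants $c,\beta>0$, such that every $\delta$-critical decision of length at most $N$, with $0\le\delta\le1$, satisfies*

$$\operatorname{dist}(\Sigma(\xi),C_N)\le c\delta^\beta .$$

*Proof.* There are finitely many structures of length at most $N$, so it is enough to consider one, $S$. By Lemma 1 and (D3), the set $C$ of costs of $0$-critical decisions in $\Omega_S$ is finite. Let $\omega(\delta)$ be the supremum of $\operatorname{dist}(\Sigma(\xi),C)$ over the $\delta$-critical $\xi\in\Omega_S$.

Gradients, limits and, by Carathéodory's theorem, convex hulls have first order descriptions, so $\omega$ is definable. The Clarke subdifferential is upper semicontinuous with compact convex values. Hence every limit of $\delta$-critical points, as $\delta\to0$, is $0$-critical. Compactness gives $\omega(\delta)\to0=\omega(0)$, and (D2) applies. ■

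We now recall the two algorithms of KS, which use $C^1$ procedures $P(x)$ depending on the state alone. A decision is *node-stationary* if its nodes are distinct and $\partial_{\tau_i}\Sigma=0$ for $0<i<N(\xi)$. Let $\chi$ be the *induced adjoint*, which satisfies $\dot\chi=-\partial f_{S_i}(x_\xi)\chi$ on the $i$th arc and $\chi(T)=-\partial q(x_\xi(T))$. The slope of a spike of $P$ at time $\theta$ is

$$D_{P,\theta}(\xi)=\chi(\theta)^\top\big(f(x_\xi(\theta),u_\xi(\theta))-f_P(x_\xi(\theta))\big),$$

and $D(\xi)\le0$ is its minimum over $P$ and $\theta$.

In *Algorithm 1*, Step 1 descends to a node-stationary decision with distinct adjacent procedures. The algorithm stops if $D(\xi)=0$. Otherwise it inserts a spike with $D_{P,\theta}\le\gamma D$, where $\gamma\in\,]0,1]$, and repeats.

*Algorithm 2* also widens the spike to $[\theta-\Lambda,\theta+\Lambda]\cap[0,T]$, overwriting the arcs there. Here $\Lambda$ is the largest term of a fixed sequence decreasing to zero for which the cost drops by at least $\alpha\Lambda|D_{P,\theta}|$, where $\alpha\in\,]0,1[$.

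We shall only require that the spike step transform $\xi$ into a decision $\xi'$ with

$$\Sigma(\xi')\le\Sigma(\xi)-\zeta(\Delta(u_\xi)), \tag{2}$$

where $\zeta$ is nondecreasing, positive on $]0,\infty[$ and independent of $\xi$.

**Lemma 3.** *(i) A step satisfying (2), with $\zeta(\Delta)=c\Delta^2$ for some $c>0$, can always be made with finitely many simultaneous spikes of vertex procedures.*

*(ii) If the procedures depend on the state alone and have locally Lipschitz derivatives, then the single spike step of Algorithm 2 satisfies (2) at node-stationary decisions.*

*Proof.* (i) Let $u=u_\xi$ and $\Delta=\Delta(u)>0$, and let the control $v$ realize the maximum in the definition of $\Delta$. For a constant $L_0$ independent of $u$,

$$Q(u+\lambda(v-u))\le Q(u)-\lambda\Delta+L_0\lambda^2,\quad 0\le\lambda\le1.$$

The largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ giving a decrease of at least $\lambda\Delta/2$ therefore satisfies $\lambda\ge\min(1,\Delta/(4L_0))$. Approximate $u+\lambda(v-u)$ by vertex-valued step functions, refining the grid until the decrease is at least $\lambda\Delta/4$. The resulting control is obtained by inserting its arcs as spikes and moving the nodes. Since $\Delta$ is bounded, the claim follows.

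(ii) The proof of Theorem 2 in KS shows that this step lowers the cost by at least $\zeta_0(|D(\xi)|)$, with $\zeta_0$ nondecreasing, positive on $]0,\infty[$ and independent of $\xi$. It remains to show that $\Delta(u_\xi)\le C|D(\xi)|^{1/2}$.

Fix $t$ in the $i$th arc, put $x=x_\xi(t)$, and define

$$g(y)=\max_{v\in U}\ \chi(t)^\top f^1(x)\,(v-S_i(y)).$$

Then $g\ge0$ everywhere. Also $g(x)\le|D(\xi)|$, because the vertices belong to the stock. Let $L_1$, independent of $\xi$ and $t$, bound $\partial g$ and its Lipschitz constant within distance 1 of $B$. Then

$$0\le g(x-\partial g(x)/L_1)\le g(x)-|\partial g(x)|^2/(2L_1).$$

The equations for $\chi$ and $\psi_{u_\xi}$ differ exactly by the term $\partial g(x)$. Gronwall's inequality gives $\|\chi-\psi_{u_\xi}\|_\infty\le C'|D(\xi)|^{1/2}$. Thus $\Delta(u_\xi)\le T|D(\xi)|+C''|D(\xi)|^{1/2}$, and $D$ is bounded. ■

For saturated procedures, part (i) serves as a safeguard. The ordinary spike step may be used whenever it achieves the decrease $\lambda\Delta/4$ of that construction.

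## 3. Shadow generations and the algorithm

For $\varepsilon>0$ and each $P\in\Xi$, fix a finite $\varepsilon^2$-net in $\Pi(P)$. The *$\varepsilon$-shadow* of a trajectory $x$ of (1) is the decision built as follows. Put $\tau_0=0$. Given $\tau_{i-1}<T$, choose $S_i\in\Xi$, a point $\pi_i$ of its net, and $\tau_i\le T$, so that $\tau_i$ is as large as possible subject to

$$\Big|x(t)-x(\tau_{i-1})-\int_{\tau_{i-1}}^t f_{S_i}(s,x(s),\pi_i)\,ds\Big|\le\varepsilon,\quad t\in[\tau_{i-1},\tau_i]. \tag{3}$$

Every arc except the last has length at least a constant times $\varepsilon$, so the construction ends.

This is the greedy segmentation familiar from curve fitting, applied to the integrated state equation. It needs only quadratures along $x$. Integration suppresses fast oscillations, so a chattering control which imitates a singular arc is replaced by that arc.

Let $L$ be a Lipschitz constant of $q$ on $B$, and of all $f_P$ with respect to $x\in B$ and $\pi\in\Pi(P)$.

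**Lemma 4.** *Let $\xi$ be the $\varepsilon$-shadow of $x$.*

*(i) $|\Sigma(\xi)-q(x(T))|\le Le^{LT}N(\xi)\,\varepsilon$.*

*(ii) If a decision $\xi^*$ satisfies $(2+LT)\|x-x_{\xi^*}\|_\infty+LT\varepsilon^2\le\varepsilon$, then $N(\xi)\le N(\xi^*)$.*

*Proof.* By summing (3), $x$ satisfies the integral equation of $x_\xi$ with an error of at most $N(\xi)\varepsilon$. Gronwall's inequality gives (i).

For (ii), let $\xi^*=(S^*,\tau^*,\pi^*)$. We show by induction that $\tau_i\ge\tau_i^*$ as long as the construction continues. Only the case $\tau^*_{i-1}\le\tau_{i-1}<\tau_i^*$ needs attention. Take the procedure $S_i^*$ and a net point within $\varepsilon^2$ of $\pi_i^*$. The expression in (3) vanishes for $x_{\xi^*}$ and $\pi_i^*$. By the hypothesis, (3) therefore holds for $x$ and the net point up to time $\tau_i^*$. Maximality gives $\tau_i\ge\tau_i^*$. ■

Inserting all arcs of a shadow with zero length leaves the current control unchanged, so it is a generation in the sense of the MSE. The shadow lies on a face of the enlarged decision space, and a trial descent is started there. A trial may begin at a higher cost, but its result is accepted only if the cost decreases.

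The algorithm has two versions. In the *exact* version, $\delta_k=\eta_k=0$. In the *truncated* version, $\delta_k=2^{-k}$ and $\eta_k=1/k$.

**Algorithm S.**

*Step 0.* Choose a starting decision $\hat\xi$. Set $k:=1$.

*Step 1.* Obtain $\xi^k$ by a $\delta_k$-descent from $\hat\xi$. If $\Delta(u_{\xi^k})=0$, stop.

*Step 2.* Obtain a candidate $\xi^{k,0}$ from $\xi^k$ by a spike step satisfying (2).

*Step 3.* For $j=1,\dots,\lceil\log_2(k+1)\rceil$, obtain a candidate $\xi^{k,j}$ by a $\delta_k$-descent from the $2^{-j}$-shadow of $x_{\xi^k}$.

*Step 4.* Let $\bar\xi^k$ minimize $\Sigma(\xi)-\eta_k/N(\xi)$ among the candidates. If $\Sigma(\bar\xi^k)<\Sigma(\xi^k)-\eta_k$, make the *replacement* $\hat\xi:=\bar\xi^k$. Otherwise set $\hat\xi:=\xi^k$. Set $k:=k+1$ and return to Step 1.

The exact version simply accepts the cheapest candidate. In the setting of Lemma 3(ii), it can be run as Algorithm 2 of KS with the shadow trials added.

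## 4. On finite convergence of Algorithm S

We can now state the main result.

**Theorem 1.** *Under Assumption 1, every run of Algorithm S has the following properties.*

*(i) If the run is infinite, every weak accumulation point of the controls $u_{\xi^k}$ is an extremal.*

*(ii) If the set $K$ of iterations with a replacement is infinite, no weak accumulation point of $(u_{\xi^k})_{k\in K}$ is induced by a decision.*

*(iii) Suppose that every extremal whose cost does not exceed the starting cost is induced by a decision. Then the exact version stops at an extremal after finitely many iterations. The truncated version either stops at an extremal, or keeps one structure $S$ from some iteration on. In the latter case, every accumulation point of $(\xi^k)$ in $\Omega_S$ induces an extremal.*

*Proof.* Consider an infinite run. The costs $\Sigma_k=\Sigma(\xi^k)$ are nonincreasing and bounded. Denote their limit by $Q^*$.

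(i) The choice in Step 4 gives $\Sigma(\bar\xi^k)\le\Sigma(\xi^{k,0})+\eta_k$. Whether or not a replacement is made, (2) then yields

$$\zeta(\Delta(u_{\xi^k}))\le\Sigma_k-\Sigma_{k+1}+2\eta_k\to0.$$

Hence $\Delta(u_{\xi^k})\to0$, and (i) follows from the weak continuity of $\Delta$.

(ii) Suppose that $u_{\xi^k}$ tends weakly to $u_{\xi^*}$ along an infinite set $K'\subset K$. Put $N=N(\xi^*)$, take $C_N,c,\beta$ from Lemma 2, and write $e_k=c\delta_k^\beta$. Choose $\rho>0$ such that

$$C_N\,\cap\,]Q^*,Q^*+2\rho]=\emptyset. \tag{4}$$

Once $e_k\le\rho$, Lemma 2 shows that every $\delta_k$-critical decision $\xi$ satisfies

$$N(\xi)\le N,\ \ \Sigma(\xi)\le Q^*+\rho\quad\Longrightarrow\quad\Sigma(\xi)\le Q^*+e_k. \tag{5}$$

Indeed, the point of $C_N$ nearest to $\Sigma(\xi)$ is at most $Q^*+2\rho$, and so at most $Q^*$.

Fix $\varepsilon=2^{-j}$, $j\ge1$, with

$$LT\varepsilon\le\tfrac12,\qquad Le^{LT}N\varepsilon\le\rho/2. \tag{6}$$

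For all large $k\in K'$ we have

$$2^j\le k+1,\qquad \Sigma_k\le Q^*+\rho/2,\qquad (2+LT)\|x_{\xi^k}-x_{\xi^*}\|_\infty\le\varepsilon/2. \tag{7}$$

By Lemma 4, the $\varepsilon$-shadow of $x_{\xi^k}$ has length at most $N$ and cost at most $Q^*+\rho$. The descent preserves both bounds, so (5) gives $\Sigma(\xi^{k,j})\le Q^*+e_k$. The decision $\bar\xi^k$ is accepted, and hence its cost is at least $Q^*$. Comparing it with $\xi^{k,j}$ in Step 4, we obtain

$$0\le\Sigma(\bar\xi^k)-Q^*\le e_k-\eta_k\Big(\frac1N-\frac1{N(\bar\xi^k)}\Big). \tag{8}$$

In the exact version, (8) says that $\Sigma(\bar\xi^k)=Q^*$. A later replacement would bring the cost below $Q^*$, so $K$ is finite, a contradiction.

In the truncated version, take $k\in K'$ so large that also $e_l<\eta_l/(N(N+1))$ for all $l\ge k$. Then (8) forces $N(\bar\xi^k)\le N$. Let $l$ be the next element of $K$ after $k$. Only descents lead from $\bar\xi^k$ to $\xi^l$, so $N(\xi^l)\le N$. By (5),

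$$\Sigma_l\le Q^*+e_l<Q^*+\eta_l.$$

The replacement in iteration $l$ thus brings the cost below $Q^*$, again a contradiction.

(iii) If $K$ were infinite, weak compactness would give an accumulation point along $K$. It would be an extremal of cost $Q^*$ by (i), and not induced by a decision by (ii). Hence $K$ is finite.

In the exact version, (2) causes a replacement in every iteration which does not stop, so the run cannot be infinite. In the truncated version, after the last replacement each structure is a subsequence of the preceding one, and so the structure becomes constant. Convergence in $\Omega_S$ implies convergence of the induced controls in $L^2$, and (i) completes the proof. ■

The extremals in (iii) need not be isolated or locally optimal, and their lengths need not be bounded. The hypothesis cannot be dropped, since the algorithm stops only at extremals induced by decisions. In particular, if $Q$ is convex and has a unique minimizer, the exact version is finite *if and only if* that minimizer is induced by a decision, and it then returns the optimal control.

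## 5. Proof of Lemma 1

The Lipschitz property follows from Gronwall's inequality. For definability, consider a piecewise analytic vector field $Z$ near a point $z_0$. Absolute values whose arguments do not vanish at $z_0$ are analytic nearby. Listing the remaining ones in the order of evaluation, as in Griewank (2013), we have

$$Z(z)=F(z,|y_1|,\dots,|y_r|),\qquad y_i=h_i(z,|y_1|,\dots,|y_{i-1}|), \tag{9}$$

where $F$ and $h_i$ are analytic near $(z_0,0)$ and $h_i(z_0,0)=0$. A function *keeps its sign* on an interval if it is nonnegative throughout or nonpositive throughout.

**Lemma 5.** *There are a neighborhood $O$ of $z_0$ and an integer $M$ with the following property. If $z:I\to O$ solves $\dot z=Z(z)$ on a compact interval of length at most 1, then $I$ can be cut into at most $M$ intervals, on each of which all $y_i$ keep their signs.*

Related bounds were proved by Sussmann (1982) and, for piecewise affine systems, by Shen (2014). We give a direct proof of the version needed here. It combines the Noetherian argument of Sussmann (1979) with a Rolle-type estimate for the direction of a curve, in the spirit of Novikov and Yakovenko (1996).

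*Proof.* We use induction on $r$, the case $r=0$ being trivial. It suffices to cut $I$ into boundedly many intervals, on each of which *some* $y_i$ keeps its sign. On such an interval, $|y_i|$ can be replaced by $y_i$ or $-y_i$. The curve then solves one of $2r$ systems of the form (9) with $r-1$ absolute values.

Define the analytic maps

$$w_0(z)=(h_1(z,0),\dots,h_r(z,0)),\qquad w_{j+1}(z)=\partial w_j(z)^\top F(z,0).$$

The ring of analytic germs at $z_0$ is Noetherian. Hence, for some $s$, the components of $w_{s+1}$ belong to the ideal generated by those of $w_0,\dots,w_s$. For a small $O$ and a large $C$, induction on $i$ in (9) gives

$$|y_i-w_{0,i}|\le C\sum_{l<i}|w_{0,l}|,\qquad |Z(z)-F(z,0)|\le C|w_0|. \tag{10}$$

Evaluate $W_j=(w_0,\dots,w_j)$ along the solution. After enlarging $C$,

$$|\dot W_j-(0,\dots,0,w_{j+1})|\le C|W_j|\quad(j<s),\qquad |\dot W_s|\le C|W_s|. \tag{11}$$

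Call a curve $W$ *$\varepsilon$-straight* on an interval if there is a fixed unit vector $e$ with $\big|W-|W|e\big|\le\varepsilon|W|$ there. We prove the following claim by downward induction on $j$.

*For every $\varepsilon>0$, the interval $I$ can be cut into intervals on which $W_j$ is $\varepsilon$-straight, their number being bounded independently of the solution.*

If $|\dot W|\le C'|W|$, then either $W\equiv0$, or $W$ never vanishes and $W/|W|$ is $C'$-Lipschitz. Such a curve is $C'\varepsilon$-straight on intervals of length at most $\varepsilon$. This proves the claim for $j=s$.

Assume the claim for $j+1$. Put $C_1=1+Ce^C$ and let $\varepsilon\le1/(4C_1)$. After boundedly many cuts, consider an interval $J$ of length at most $\varepsilon$ on which $W_{j+1}=(W_j,w_{j+1})$ is $\varepsilon$-straight, with unit vector $(e',e'')$. Write $a(t)=|W_{j+1}(t)|$.

If $|e'|\ge\frac12$, then $|W_j|\ge a/4$. By (11), $|\dot W_j|\le(C+4)|W_j|$, so $W_j$ is $(C+4)\varepsilon$-straight on $J$.

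Otherwise $b=(0,\dots,0,e'')$ has norm above $\frac12$, and

$$|\dot W_j-ab|\le\varepsilon a+C|W_j|. \tag{12}$$

Let $t_0$ minimize $|W_j|$ on $J$, and define

$$\sigma(t)=\int_{t_0}^t a(t')\,dt',\qquad V(t)=W_j(t_0)+\sigma(t)b.$$

By (11) and Gronwall's inequality, $|W_j|\le e^C(|W_j(t_0)|+|\sigma(t)|)$ between $t_0$ and $t$. Integrating (12) gives

$$|W_j(t)-V(t)|\le C_1\varepsilon\,(|W_j(t_0)|+|\sigma(t)|).$$

Since $|W_j(t_0)|\le|W_j(t)|$, it follows that

$$\tfrac12|\sigma(t)|\le|V(t)-W_j(t_0)|\le\tfrac94|W_j(t)|+\tfrac14|\sigma(t)|.$$

Thus $|\sigma|\le9|W_j|$, and so $|W_j-V|\le10C_1\varepsilon|W_j|$ on $J$.

The point $V$ moves monotonically along a straight line. If the line misses the origin, the direction of $V$ turns monotonically through less than half a turn. Otherwise it changes at most once. Hence $J$ splits into at most $4/\varepsilon+2$ intervals on which $V$ is $\varepsilon$-straight. On each of them, with the corresponding unit vector $e$,

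$$\big|W_j-|W_j|e\big|\le2|W_j-V|+\varepsilon|V|\le(20C_1+4)\,\varepsilon|W_j|.$$

As $\varepsilon$ is arbitrarily small, the claim is proved.

For a unit vector $e\in R^r$, the number $\max_i\big(|e_i|-C\sum_{l<i}|e_l|\big)$ is positive, as the first nonzero coordinate shows. By compactness it is at least some $c_1>0$. Apply the claim with $j=0$ and $\varepsilon=c_1/(1+Cr)$. On each resulting interval, take a maximizing index $i$ for its vector $e$. By (10),

$$\operatorname{sign}(e_i)\,y_i\ge\big(c_1-(1+Cr)\varepsilon\big)|w_0|=0.$$

So $y_i$ keeps its sign there, which completes the induction on $r$. ■

To finish the proof of Lemma 1, fix $P\in\Xi$ and put

$$z=(t,x,\pi),\qquad Z=(1,f_P,0),\qquad A=[0,T]\times B\times\Pi(P).$$

Call a *branch* any of the analytic fields obtained from (9) by replacing every $|y_i|$ by $\pm y_i$. Cover $A$ by finitely many open boxes $O$ as in Lemma 5. Choose them, and $\ell\in\,]0,1]$, so small that $Z$ is definable on $\bar O$ and the flows of its branches are analytic near $[0,\ell]\times\bar O$.

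A solution staying in $A$ splits into boundedly many pieces of duration at most $\ell$, each lying in one box. By Lemma 5, it is a concatenation of at most $M'$ arcs of these finitely many definable flows, with $M'$ independent of the solution. Conversely, any such concatenation along which the branches agree with $Z$ is a solution.

The relation "the solution from $z$ reaches $z'$ without leaving $A$" therefore has a first order description, and is definable by (D1). Composing these relations over the arcs of $S$ and applying $q$ shows that $\Sigma$ is definable on $\Omega_S$. ■

## 6. An example in which spikes never suffice

In Example 3 of KS, infinite convergence is removed by another insertion rule. In their Example 4, it is caused by a procedure which oscillates infinitely often. The obstruction below occurs for polynomial data and for all insertion rules.

Call Step 1 of Algorithm 1 or 2 *local* if its starting and final controls are joined by a path, continuous in $L^1$, of controls induced by decisions whose lengths and costs do not exceed the starting ones. This includes gradient flows with reductions, and linesearches which stop at the nearest stationary point.

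Let $T=1$, $U=[-1,1]$, $\Xi=\{-1,+1\}$, and

$$\dot y=u,\qquad\dot z=(1-u)y^2,\qquad y(0)=z(0)=0.$$

From now on, $z$ stands for $z(1)\ge0$, and $h=1-y(1)=\int_0^1(1-u)\,dt$. For a positive integer $M$, take

$$q=F^M,\qquad F=z^3-6h^{21}z^2+13h^{42}z+12h^{63}. \tag{13}$$

**Theorem 2.** *The only extremal of problem (13) is $u\equiv1$. Nevertheless, for every $s\ge1$ there are starting decisions, with costs arbitrarily close to the optimum, from which every run with a local Step 1 is infinite for*

*(i) Algorithm 1, even with up to $s$ arbitrarily chosen spikes per iteration,*

*(ii) Algorithm 2, provided that $M\ge20/(\alpha\gamma)$.*

*Proof.* For $h>0$, put $r=z/h^{21}$. Then $F=h^{63}\varphi(r)$, where

$$\varphi(r)=r^3-6r^2+13r+12,\qquad\varphi'(r)=3(r-2)^2+1>0.$$

Also $\varphi(r)\ge\max(12,r^3/4)$ for $r\ge0$. Hence $u\equiv1$ is optimal, with cost zero, and every other control has $q>0$ and $q_z>0$. The switching function $\phi=\psi_1-\psi_2y^2$ satisfies

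$$\dot\phi=2q_zy,\qquad\phi(1)=q_h+q_zy(1)^2. \tag{14}$$

*Extremals.* Let $u\not\equiv1$ be an extremal. For any control $\tilde u$ with $\tilde y(1)=y(1)$,

$$q_z\int_0^1(\tilde y^2-y^2)\,dt\ge\int_0^1\dot\phi\,(\tilde y-y)\,dt=\int_0^1\phi\,(u-\tilde u)\,dt\ge0.$$

Thus $u$ minimizes $\int_0^1 y^2dt$ for the given $y(1)$. It therefore vanishes until time $1-|y(1)|$ and equals $\operatorname{sign}y(1)$ afterwards.

If $y(1)\ge0$, then $z=0$. Otherwise $z\le\frac23$ and $h>1$. In both cases $r<1$, so

$$F_h=21h^{62}(36+26r-6r^2)>0,$$

and (14) gives $\phi(1)>q_zy(1)^2$. But in the first case $\phi=0$ on $[0,h]$, whence $\phi(1)=q_zy(1)^2$. In the second case the maximum condition gives $\phi(1)\le0$. Both are contradictions.

*Node-stationary decisions.* Consider such a decision with alternating procedures and $\kappa\ge1$ interior nodes. Node-stationarity means that $\phi$ vanishes at these nodes. By (14), $y$ has zero mean between consecutive ones. Hence $\tau_i=(2i-1)a$ and $|y(\tau_i)|=a$ for $i=1,\dots,\kappa$ and some $a>0$.

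Call any decision of this shape with last procedure $+1$ a *zigzag*. For a zigzag, $h=2\kappa a$ and $z=ha^2/3=h^3/(12\kappa^2)$. Consequently,

$$F=(12\kappa^2)^{-7/2}G(r),\qquad G(r)=\frac{\varphi(r)}{r^{7/2}},\qquad r=\frac1{12\kappa^2h^{18}}. \tag{15}$$

A direct calculation gives

$$G'(r)=-\tfrac12r^{-9/2}(r+1)(r-7)(r-12).$$

By varying $a$, we see that a node-stationary zigzag has $r=7$ or $r=12$. Let $\xi_\kappa$ be the zigzag with $r=7$, and let $F_\kappa=(12\kappa^2)^{-7/2}G(7)$.

*The barrier.* Put $\nu=\kappa+2s+2$. Since $G(7)<G(9)<G(12)$, there is $\kappa_0\ge2$ such that for all $\kappa\ge\kappa_0$,

$$F_\kappa<\min\Big\{(12\nu^2)^{-7/2}G(9),\ \ 12\cdot2^{-63},\ \ \tfrac1{256}(108\nu^2)^{-1/6}\Big\}. \tag{16}$$

After the insertion of at most $s$ spikes into $\xi_\kappa$, the length is at most $\nu-1$. Every control met in that iteration thus has at most $\nu/2$ arcs with $u=-1$, of total length $h/2$. Such an arc of length $\ell$ contributes at least $\ell^3/6$ to $z$. By convexity, $z\ge h^3/(12\nu^2)$. As $F$ increases with $z$,

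$$F\ge(12\nu^2)^{-7/2}G(\varrho),\qquad\text{where }\varrho=\frac1{12\nu^2h^{18}}.$$

By (16), no such control with $F\le F_\kappa$ has $\varrho=9$. At $\xi_\kappa$ we have $\varrho<7$, and a local Step 1 preserves the inequality $\varrho<9$.

The linesearch of Algorithm 2 preserves it too. By (14), $\phi=-uq_za^2$ at the midpoint of an interior arc of $\xi_\kappa$. Using $7\varphi'(7)/\varphi(7)=7/2$, we get

$$|D(\xi_\kappa)|\ge2q_za^2=21Mq/h.$$

The cost cannot drop by more than $q$, so $\Lambda\le h/(21M\alpha\gamma)$. The linesearch thus changes $h$ by at most $4\Lambda<h/100$. Afterwards $\varrho<7/0.99^{18}<9$.

*The next iterate.* Step 1 ends at a node-stationary decision with $h>0$, $\varrho<9$ and $F\le F_\kappa$. The second bound in (16) gives $h<\frac12$, so this decision has $\kappa'\ge1$ interior nodes.

Suppose that its last procedure is $-1$. Then $a>y(1)>\frac12$, whence $\kappa'=1$ and $z\ge h/4$. Thus $F\ge h^3/256$, which contradicts $\varrho<9$ and the third bound in (16).

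The decision is therefore a zigzag with $\kappa'<\nu$. The value $r=12$ is excluded by (15) and the first bound in (16). So the decision is $\xi_{\kappa'}$, and $F_{\kappa'}\le F_\kappa$ gives $\kappa'\ge\kappa$.

By induction, all iterates of a run started from $\xi_\kappa$, $\kappa\ge\kappa_0$, are of this form. None is an extremal. For the present stock this means $D<0$, and the run never stops. ■

The same argument applies to the control set $\{-1,1\}$, which admits no other continuous procedures. By Theorem 1, the exact version of Algorithm S solves problem (13) in finitely many iterations from every starting decision.

## 7. Observations on the number of iterations and arcs

In convex problems, the proof of Theorem 1 gives a bound which is polynomial in the optimal length and in the inverse gap between critical values.

**Observation 1.** *Let $Q$ be convex, with minimum $Q^*$ attained at a decision $\xi^*$ of length $N$. Suppose that, for some $c_0>0$ and $p\ge1$,*

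$$Q(u)-Q^*\ge c_0\|x_u-x_{\xi^*}\|_\infty^p\quad\text{for all controls }u.$$

*Let $\rho\in\,]0,1]$ satisfy (4). Then the exact version, with the spike step of Lemma 3(i), stops within $C(N/\rho)^p$ iterations. The constant $C$ depends only on $T,c_0,p$ and on bounds and Lipschitz constants of the data and of the derivatives of $f^0,f^1,q$.*

*Proof.* By convexity, $E_k=\Sigma(\xi^k)-Q^*\le\Delta(u_{\xi^k})$. Hence $E_{k+1}\le E_k-cE_k^2$, and so $E_k\le1/(ck)$. Choose $\varepsilon=2^{-j}$ of order $\rho/N$ satisfying (6). Conditions (7) hold once $k\ge C'\varepsilon^{-p}$. By (5), the corresponding shadow candidate is then optimal. ■

The growth condition holds with $p=3$ for linear dynamics with an integral cost strongly convex in the state, as in Example 3 of KS. This is because the square of the $L^2$ distance between two trajectories dominates a constant times the cube of their uniform distance.

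For general polynomial problems, the length of an optimal decision has no computable bound. Here a decision is *optimal* if it minimizes $\Sigma$ among all decisions. Diophantine equations were earlier encoded in control problems, in a different setting, by Bondar and Pechen (2020).

**Theorem 3.** *Consider problems (1) with rational polynomial data, a rational polytope $U$ and the stock of its vertices. No algorithm decides whether an optimal decision exists. When one exists, its least length is not bounded by any computable function of the data.*

*Proof.* It is undecidable whether an integer polynomial $p(k_1,\dots,k_d)$ has a zero in positive integers (Matiyasevich, 1993). Given $p$, we build a problem with $T=1$.

For each $l=1,\dots,d$, take a separate copy of the system

$$\dot b=v\in[0,1],\qquad(\dot y_1,\dot y_2)=(u_1,u_2),\quad|u_1|+|u_2|\le1,$$

starting at zero. Put $a=a_l=b(1)$ and

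$$J_l=\int_0^1\big(y_1y_2(y_1-a)(y_2-a)\big)^2dt+|y(1)|^2+\Big(\int_0^1(y_1u_2-y_2u_1)\,dt-\frac a2\Big)^2.$$

Suppose that $J_l=0$ and $a>0$. Then $y$ is a closed path on the four lines bounding the square $[0,a]^2$. The last integrand can therefore be replaced by $(y_1-a/2)u_2-(y_2-a/2)u_1$, which is at most $a/2$ almost everywhere. Equality forces motion at unit speed, counterclockwise about the center of the square. A path leaving the square along one of the lines could not return. Thus $y$ goes round the square $k_l$ times, where $a_l=1/(4k_l)$. Conversely, every positive integer $k_l$ is realized with $J_l=0$ by a vertex-valued step control.

Add a complex state $Y$, with

$$\ddot Y=w\in[-1,1]^2\subset\mathbb C,\qquad Y(0)=\tfrac14,\qquad\dot Y(0)=-\tfrac14(2+\mathrm i),$$

and let

$$J_0=\int_0^1|(1-t)\dot Y+(2+\mathrm i)Y|^2dt.$$

This vanishes only for $Y=\frac14(1-t)^{2+\mathrm i}$, that is, for the admissible control $w^*=\frac14(1+3\mathrm i)(1-t)^{\mathrm i}$, which has no limit at $t=1$.

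Let $c>0$ be the rational value of $J_0$ for $w\equiv1+\mathrm i$. Every value in $]0,c]$ is attained by a vertex-valued step control. To see this, approximate $w^*$ weakly by such a control, overwrite it with $1+\mathrm i$ on a growing initial interval, and use continuity.

Finally, put $\bar a=a_1\cdots a_d$ and

$$Q=\sum_{l=1}^dJ_l+(J_0-c\bar a)^2+\Big(\bar a^{\,1+\deg p}\,p\big(\tfrac1{4a_1},\dots,\tfrac1{4a_d}\big)\Big)^2.$$

The last term is a polynomial which vanishes when $\bar a=0$. Expand in powers of $a_l$, and introduce time and the integrals as additional states. This gives a polynomial problem of the form (1). Its system is triangular, so its trajectories are bounded.

The minimum of $Q$ is zero, attained with $w=w^*$ and all other inputs zero. By weak density, a decision is optimal exactly when its cost is zero. Such a decision has $\bar a>0$, since $w^*$ is not a step function. It therefore yields a zero $(k_1,\dots,k_d)$ of $p$, and its length is at least $4\max_lk_l$. Conversely, every zero of $p$ in positive integers yields a decision of cost zero.

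Either a decision algorithm or a computable bound on the length would thus decide the solvability of $p=0$. ■

## References

Abbasi-Esfeden, R., Van Roy, W. and Swevers, J. (2025) Iterative switching time optimization for mixed-integer optimal control problems. arXiv:2512.07213.

Aghaee, M. and Hager, W.W. (2021) The switch point algorithm. *SIAM Journal on Control and Optimization*, **59** (4), 2570–2593.

Aronna, M.S., Bonnans, J.F. and Martinon, P. (2013) A shooting algorithm for optimal control problems with singular arcs. *Journal of Optimization Theory and Applications*, **158**, 419–459.

Axelsson, H., Wardi, Y., Egerstedt, M. and Verriest, E.I. (2008) Gradient descent approach to optimal mode scheduling in hybrid dynamical systems. *Journal of Optimization Theory and Applications*, **136** (2), 167–186.

Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. (2007) Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, **18** (2), 556–572.

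Bondar, D.I. and Pechen, A.N. (2020) Uncomputability and complexity of quantum control. *Scientific Reports*, **10**, 1195.

Caldwell, T. and Murphey, T. (2016) Projection-based iterative mode scheduling for switched systems. *Nonlinear Analysis: Hybrid Systems*, **21**, 59–83.

Denoyelle, Q., Duval, V., Peyré, G. and Soubies, E. (2020) The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy. *Inverse Problems*, **36**, 014001.

van den Dries, L. and Miller, C. (1996) Geometric categories and o-minimal structures. *Duke Mathematical Journal*, **84** (2), 497–540.

Goldstein, A.A. (1977) Optimization of Lipschitz continuous functions. *Mathematical Programming*, **13**, 14–22.

Griewank, A. (2013) On stable piecewise linearization and generalized algorithmic differentiation. *Optimization Methods and Software*, **28** (6), 1139–1178.

Korytowski, A. and Szymkat, M. (2016) On convergence of the Monotone Structural Evolution. *Control and Cybernetics*, **45** (4).

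Matiyasevich, Yu. (1993) *Hilbert's Tenth Problem.* MIT Press.

Novikov, D. and Yakovenko, S. (1996) Integral curvatures, oscillation and rotation of spatial curves around affine subspaces. *Journal of Dynamical and Control Systems*, **2**, 157–191.

Pager, E.R. and Rao, A.V. (2022) Method for solving bang-bang and singular optimal control problems using adaptive Radau collocation. *Computational Optimization and Applications*, **81**, 857–887.

Shen, J. (2014) Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM Journal on Optimization*, **24** (4), 2023–2056.

Sussmann, H.J. (1979) A bang-bang theorem with bounds on the number of switchings. *SIAM Journal on Control and Optimization*, **17** (5), 629–651.

Sussmann, H.J. (1982) Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *Journal of Differential Equations*, **43**, 399–418.
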